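\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\renewcommand{\paragraph}[1]{\vspace{.05in}\noindent\textbf{#1.~~}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ovh}{2^{O(\sqrt{\log(1/\delta)})}}
\newcommand{\stmt}[1]{\par\vspace{.4em}\noindent\textsc{Statement (#1):}}

\title{Efficient Monotone Approximation for Sigmoid Networks}
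\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard way to make a neural network monotone is to forbid negative weights. Such networks approximate every continuous monotone function, but the known constructions are far larger than unconstrained ones. We study how much of this gap is necessary when the number of inputs $d$ is fixed.

First, we prove the \emph{monotone simulation} (MS) theorem. If a ReLU network of size $S$, with arbitrary real weights, approximates a monotone H\"older function within $\delta$, then a sigmoid network with non-negative weights and size $S\cdot\ovh=S\cdot\delta^{-o(1)}$ approximates it within $2\delta$. The theorem holds for a class of activations that we call \emph{tail-exponential}, which includes tanh. It lowers the size needed for monotone Lipschitz functions from $O(\delta^{-d})$ to $\delta^{-d/2-o(1)}$, the optimal exponent for unconstrained ReLU networks. It also gives networks of this size whose interval bounds are $\delta$-precise on every box, for Lipschitz targets that need not be monotone.

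Second, we show that the result depends on the tails of the activation. Monotone networks with piecewise-linear activations need size $\Omega(1/\delta)$ to approximate $\max(x_1,x_2)$, so they are superpolynomially weaker than monotone sigmoid networks. Sigmoid networks can realize this advantage only with very large weights.
\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Task (fixed dimension $d$) & Earlier constructions & This paper\\
\midrule
Monotone H\"older $f$ with a ReLU approximator of size $S$ & do not use $S$ & $S\cdot\delta^{-o(1)}$\\
Monotone $f$ of smoothness $r\ge1$ & $O(\delta^{-d})$ units & $\delta^{-d/(2r)-o(1)}$\\
$n$ monotone data points on a grid of side $n^{O(1)}$ & $O(n)$ units & $n^{1/2+o(1)}$\\
Precise interval bounds for Lipschitz $f$ & $O(\delta^{-2d})$ indicators & $\delta^{-d/2-o(1)}$\\
\bottomrule
\end{tabular}
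\caption{The MS theorem and its consequences. The last column counts units and weights of sigmoid networks. The middle column refers to \citet{MR22} in the first three rows, and to \citet{BMV20} and \citet{WAPJ22} in the fourth.}\label{tab:main}
\end{table}

\paragraph{Monotone networks}
Many predictors are required to be monotone. A credit score, for example, should not fall when income rises. The oldest way to guarantee this is to use sigmoid units and non-negative weights \citep{AW93,DV10}. The guarantee then holds on all inputs and needs no verifier. We call such a network \emph{monotone}. Monotone networks approximate every continuous monotone function on a cube \citep{DV10,MR22}, and recent architectures obtain the same property from ReLU-like units and their reflections \citep{RS23,SSS25}.

\paragraph{The cost of the sign constraint}
\citet{MR22} asked how the size of monotone networks compares with that of unconstrained ones, and gave negative answers for threshold units. In high dimension, the gap can be exponential. In any dimension, fitting $n$ monotone data points can require $n$ units, whereas deep unconstrained networks need only about $\sqrt n$. The reason for the second bound is simple: along an increasing sequence of inputs, a unit in a monotone network switches only once.

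The known upper bounds agree with this picture. For Lipschitz targets, the best monotone construction we know has $O(\delta^{-d})$ units \citep{MR22}, while unconstrained ReLU networks need $O(\delta^{-d/2})$ weights \citep{Y18}. These constructions use a sigmoid only as a stand-in for a threshold. This leaves the question open for the original architecture:

\begin{tcolorbox}
In fixed dimension, can sigmoid networks with non-negative weights approximate monotone functions as efficiently as unconstrained networks?
\end{tcolorbox}

\paragraph{Monotone simulation theorem}
We show that they can, up to a factor $\ovh$. The comparison holds for each target separately: we convert a given approximator into a monotone one. Consequently, approximation bounds for ReLU networks transfer to monotone sigmoid networks with the same exponent in $1/\delta$. Table~\ref{tab:main} lists the main cases.

The proof uses the tails of the sigmoid, which look like $e^y$ and $-e^{-y}$. Adding an offset $C$ to the argument of an exponential unit multiplies its output by $e^C$. A second unit, working in the opposite tail, can cancel this factor. A single unit can therefore do the same job at many different offsets, and the ``switch once'' obstruction disappears. Repeating this idea digit by digit lets a monotone network run an arbitrary computation on top of a growing offset. Monotonicity of the target then lets us remove the offset.

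\paragraph{Small provably robust networks}
Interval bound propagation is a common way to certify robustness \citep{G18}. Every continuous function has an approximator whose interval bounds are nearly exact on all boxes \citep{BMV20,WAPJ22}. These approximators contain an indicator for each box of a grid. The MS theorem gives sigmoid networks with the same guarantee and size $\delta^{-d/2-o(1)}$ for Lipschitz targets.

\paragraph{Limits of simulation}
Our construction relies on behavior that clipped activations do not have, and it uses enormous weights. This raises a second question:

\begin{tcolorbox}
Does efficient simulation survive if the activation is piecewise linear, or if the weights are moderate?
\end{tcolorbox}

It fails in both cases, already for the maximum of two numbers.

\paragraph{Contributions}
We establish the following results.
\begin{enumerate}
\item We define tail-exponential activations. They include sigmoid, tanh and the Gaussian distribution function, as well as softplus or ELU together with its reflection. (Section~\ref{sec:act})
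\item We prove the MS theorem for these activations, and derive approximation and memorization bounds for monotone networks. (Sections~\ref{sec:ms} and~\ref{sec:proof})
\item We separate monotone sigmoid networks superpolynomially from monotone piecewise-linear networks, and show that large weights are necessary for the simulation. (Section~\ref{sec:limits})
\item We construct networks with precise interval bounds whose size has the optimal exponent of pointwise ReLU approximation. (Section~\ref{sec:robust})
\end{enumerate}

\section{Tail-Exponential Activation Functions}\label{sec:act}

This section fixes the model and builds the elementary gadgets. Vectors are ordered coordinatewise, and \emph{monotone} means non-decreasing. We write $[N]=\{0,\dots,N-1\}$, and $|z|=\sum_i z_i$ for $z\in\Nat^k$. A function $g$ \emph{$\delta$-approximates} $f$ if $|g-f|\le\delta$ on the domain of $f$. Logarithms written $\log$ are binary. Constants in $O(\cdot)$ may depend on the dimension, the activations and the smoothness parameters.

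\subsection{Networks and Activations}

\begin{definition}[Networks]
Let $\Sigma$ be a finite set of monotone functions $\R\to\R$. A \emph{$\Sigma$-network} is a sequence of units. Each unit computes $\sigma(b+\sum_j w_jy_j)$, where $\sigma\in\Sigma$ and each $y_j$ is an input or an earlier unit. The output is an affine function of the inputs and units. The \emph{size} is the number of units plus the number of non-zero weights. The network is \emph{monotone} if all weights, including the output weights, are non-negative. Biases are unrestricted.
\end{definition}

As is usual for approximation rates of deep networks \citep{Y18,YZ20}, depth is unrestricted, skip connections are allowed, and weights are real numbers. The \emph{reflection} of $\sigma$ is $\sigma^*(y)=-\sigma(-y)$. Two reflected functions will be central:
\[
E^+(y)=e^y,\qquad E^-(y)=-e^{-y}.
\]

\begin{definition}[Tail-exponential activations]
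A finite set $\Sigma$ of continuous monotone functions is \emph{tail-exponential} if each of $E^+$ and $E^-$ is a locally uniform limit of functions $y\mapsto a\,\sigma(wy+b)+c$ with $\sigma\in\Sigma$ and $a,w>0$.
\end{definition}

\begin{proposition}
Let $\sig(y)=1/(1+e^{-y})$, and let $\Phi$ be the standard Gaussian distribution function. The sets $\{\sig\}$, $\{\tanh\}$, $\{\Phi\}$, $\{\mathrm{softplus},\mathrm{softplus}^*\}$ and $\{\mathrm{ELU},\mathrm{ELU}^*\}$ are tail-exponential.
\end{proposition}

\begin{proof}
As $p\to\infty$, each of
\[
e^p\,\sig(y-p),\qquad \frac{\Phi(y/p-p)}{\Phi(-p)},\qquad e^p\,\mathrm{softplus}(y-p),\qquad e^p\bigl(1+\mathrm{ELU}(y-p)\bigr)
\]
tends to $e^y$ locally uniformly. For $\Phi$, use $\Phi(-p)\sim e^{-p^2/2}/(p\sqrt{2\pi})$. Reflecting these limits gives $E^-$. Finally, $\sig^*=\sig-1$, $\Phi^*=\Phi-1$ and $\tanh(y)=2\,\sig(2y)-1$.
\end{proof}

\subsection{Exponential-Circuit Constructions}

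We carry out all constructions with exact exponentials and pass to $\Sigma$ at the end.

\begin{definition}[Exponential circuits]
An \emph{$E$-circuit} is a straight-line computation whose gates are real constants, sums $y+y'$, scalings $ay$ with $a\ge0$, and the functions $E^+$ and $E^-$. Its size is the number of inputs and gates.
\end{definition}

Every $E$-circuit computes a continuous monotone function. Many of our gadgets are limits, and the next lemma lets us compose them.

\begin{lemma}[Substitution]\label{lem:subst}
Consider a straight-line computation, possibly with vector-valued operations, on a set $X$ of inputs. Suppose that the arguments of each operation stay in a compact set, on which the operation is a uniform limit of a given family of continuous functions defined on the whole space. For every $\eta>0$, we can replace each operation by a member of its family and change the output on $X$ by at most $\eta$.
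\end{lemma}

\begin{proof}
Process the operations in reverse order, giving the output tolerance $\eta$. For an operation with tolerance $\tau$ and compact set $A$, choose a replacement that is within $\tau/2$ of it on $A$. By continuity and compactness, there is $\rho>0$ such that moving a point of $A$ by at most $\rho$ in each coordinate changes the replacement by at most $\tau/2$. The tolerance of an earlier operation is the least such $\rho$ among the operations that read it. A forward induction shows that all tolerances are met.
\end{proof}

\begin{lemma}[From circuits to networks]\label{lem:net}
Let $\Sigma$ be tail-exponential. On any compact set, an $E$-circuit of size $s$ is a uniform limit of monotone $\Sigma$-networks of size $O(s)$.
\end{lemma}

\begin{proof}
We have $(e^{\lambda y}-1)/\lambda\to y$ as $\lambda\downarrow0$. Hence every non-constant gate, including a sum or a scaling, is a locally uniform limit of functions $aU+c$, where $a>0$ and $U$ is one unit with non-negative weights. Apply Lemma~\ref{lem:subst}, and absorb each $a$ and $c$ into later weights and biases.
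\end{proof}

\paragraph{Step function}
Let $\step(y)=1$ for $y\ge0$ and $\step(y)=0$ otherwise. The composition $E^+\circ E^-$ is bounded and monotone, so dilating it gives a step, as in \citet{WAPJ22}:
\begin{equation}\label{eq:step}
E^+(E^-(\lambda y))=\exp(-e^{-\lambda y})\longrightarrow\step(y)\qquad(\lambda\to\infty),
\end{equation}
uniformly outside any neighborhood of $0$.

\paragraph{Clipping function}
Let $\clip(y)=\min(\max(y,0),1)$. Approximating it within $\eta$ by equally spaced steps takes about $1/\eta$ gates. Geometric spacing, as in the approximation of $|x|$ by \citet{N64}, is much cheaper. The proof is in Appendix~\ref{app:clip}.

\begin{lemma}[Clipping]\label{lem:clip}
For $0<\eta<1/2$, an $E$-circuit of size $O(\log^3(1/\eta))$ $\eta$-approximates $\clip$ on all of $\R$.
\end{lemma}

\section{The Monotone Simulation Theorem}\label{sec:ms}

We first describe the computations that can be simulated, and then state the theorem.

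\subsection{Unconstrained Programs}

\begin{definition}[Programs]
A \emph{program} is a straight-line computation whose gates are arbitrary real constants, $y+y'$, $y\cdot y'$, $e^y$ and $\step(y)$. Its size is the number of inputs and gates.
\end{definition}

\begin{example}\label{ex:prog}
Since $\mathrm{ReLU}(y)=y\cdot\step(y)$, a ReLU network of size $S$ is a program of size $O(S)$. The same holds for any fixed piecewise-polynomial activation. Minimum, maximum and conditional selection take $O(1)$ gates. For $0\le y<2^b$, binary search gives $\floor{y}$ and all its binary digits with $O(b)$ gates.
\end{example}

We also use the standard bit-extraction construction \citep{BMM98}.

\begin{lemma}[Tables]\label{lem:table}
Every function $[m]\to[2^b]$ has a program of size $O(b\sqrt m)$.
\end{lemma}

\begin{proof}
Arrange the values in a square array of side $q=\lceil\sqrt m\,\rceil$, and store each row as one integer constant with $qb$ binary digits. Compute the indicators of the requested row and column with $O(q)$ gates. Select the row, extract its digits, and select the entry.
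\end{proof}

\subsection{The Theorem and Its Consequences}

Fix $\alpha\in(0,1]$ and $H>0$. We call $f$ \emph{H\"older} if $|f(x)-f(y)|\le H\|x-y\|_\infty^\alpha$ for all $x,y$.

\begin{tcolorbox}
\begin{theorem}[Monotone simulation]\label{thm:main}
Let $\Sigma$ be tail-exponential, let $f:[0,1]^d\to[0,1]$ be monotone and H\"older, and let $0<\delta<1/2$.
\begin{enumerate}
\item If a program of size $S$ $\delta$-approximates $f$, then a monotone $\Sigma$-network of size
\[ S\cdot\ovh \]
$(3\delta/2)$-approximates $f$. In particular, this applies to ReLU networks with arbitrary real weights.
\item If a sigmoid or tanh network of size $S$, with weights in $[-B,B]$ and $B\ge4$, $\delta$-approximates $f$, then a monotone $\Sigma$-network of size $S\log(S\log B)\cdot\ovh$ $2\delta$-approximates $f$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The given approximator need not compute a monotone function. We derive the theorem from a version for grids.

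\begin{theorem}[Simulation on a grid]\label{thm:grid}
Let $\Sigma$ be tail-exponential and let $N\ge2$ be a power of two. If a monotone function $F:[N]^d\to[N]$ has a program of size $s$, then a monotone $\Sigma$-network of size $s\cdot2^{O(\sqrt{\log N})}$ $(1/4)$-approximates $F$.
\end{theorem}

The following consequences are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:rates}
Let $\Sigma$ be tail-exponential.
\begin{enumerate}
\item For each $r>0$, every monotone function in the unit ball of the H\"older space of smoothness $r$ on $[0,1]^d$ is $\delta$-approximated by a monotone $\Sigma$-network of size $\delta^{-d/(2r)}\cdot\ovh$.
\item Let $N=n^{O(1)}$, and let $(x_i,y_i)\in[N]^d\times[N]$, $1\le i\le n$, satisfy $y_i\le y_j$ whenever $x_i\le x_j$. Some monotone $\Sigma$-network $M$ of size $\sqrt n\cdot2^{O(\sqrt{\log n})}$ has $|M(x_i)-y_i|\le1/4$ for all $i$.
\end{enumerate}
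\end{corollary}

The exponent $d/(2r)$ is optimal for unconstrained ReLU networks on the H\"older ball \citep{YZ20}. The exponent $1/2$ is that of optimal ReLU memorization \citep{VYS22}.

\section{Proof of the MS Theorem}\label{sec:proof}

The proof passes through one kind of gate.

\begin{definition}[Increment gates]
An \emph{increment gate} of arity $k$, range $R$ and complexity $s$ is a map
\[
z\longmapsto |z|+\varphi(z),\qquad z\in[R]^k,
\]
where $\varphi:[R]^k\to\{0,1\}$ has a program of size $s$.
\end{definition}

An increment gate is monotone whatever $\varphi$ is, because raising a coordinate raises $|z|$ by at least $1$. Section~\ref{sec:incr} implements these gates by small $E$-circuits. Section~\ref{sec:remove} builds every monotone function from few of them. Section~\ref{sec:finish} assembles the proof.

\subsection{Approximating Increment Gates}\label{sec:incr}

\subsubsection{Running a program on an input and its negative}

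If both $z$ and $-z$ are supplied, the sign constraint costs nothing. We need this fact in a form that tolerates errors in the inputs.

\begin{lemma}\label{lem:rails}
Let $\varphi:[R]^k\to\{0,1\}$ have a program of size $s$, where $R\ge2$. For every $\eta>0$ there is an $E$-circuit $P$ of size $O(s+k\log R)$, with a constant independent of $\eta$, such that
\[
|P(u,v)-\varphi(z)|\le\eta\quad\text{whenever } z\in[R]^k,\ \|u-z\|_\infty\le\tfrac14,\ \|v+z\|_\infty\le\tfrac14 .
\]
\end{lemma}

\begin{proof}
We first recover $z_i$ and $-z_i$ exactly, using steps. Let $\ell=\lceil\log R\rceil$ and $r^+_\ell=r^-_\ell=0$. For $j=\ell-1,\dots,0$ set
\begin{align*}
r_j^+&=r_{j+1}^++2^j\,\step\bigl(u_i+r_{j+1}^--2^j+\tfrac12\bigr),\\
r_j^-&=r_{j+1}^-+2^j\,\step\bigl(v_i+r_{j+1}^++2^j-\tfrac12\bigr)-2^j .
\end{align*}
By induction, $r_j^\pm=\pm2^j\floor{z_i/2^j}$, and every argument of a step has absolute value at least $1/4$.

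Next we compute the pair $(y,\bar y)=(y,-y)$ for each gate value $y$ of the program. Constants and sums are immediate, and negation swaps the two entries. The pair for $e^y$ is $(E^+(y),E^-(\bar y))$.

For a step gate, only finitely many arguments $y$ occur. Choose $\rho>0$ such that none lies in $(-2\rho,0)$. The required pair is $(\step(y+\rho),\step(\bar y-\rho)-1)$, and these two arguments are never zero.

Products reduce to squares, since $4yy'=(y+y')^2-(y-y')^2$. The pair for $y^2$ is the limit, as $\lambda\downarrow0$, of
\[
\left(\frac{E^+(\lambda y)+E^+(\lambda\bar y)-2}{\lambda^2},\ \frac{E^-(\lambda y)+E^-(\lambda\bar y)+2}{\lambda^2}\right).
\]
Together with \eqref{eq:step}, this shows that each operation is a uniform limit of constant-size $E$-circuits on a compact set containing its arguments. Apply Lemma~\ref{lem:subst}.
\end{proof}

A monotone circuit cannot compute $-z_i$. It can, however, compute $|z|-z_i=\sum_{l\ne i}z_l$, which is the pseudo-complement idea of \citet{B82}. Thus the inputs required by Lemma~\ref{lem:rails} are available up to the common offset $|z|$. One copy of $P$ for each value of the offset would cost a factor of about $kR$. We now show how a single copy can serve many offsets.

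\subsubsection{Running a circuit on top of an offset}

\begin{lemma}[Offset lemma]\label{lem:offset}
Let $P$ be an $E$-circuit of size $s$ with $p$ inputs. Let $U\subset\R^p$ be compact, $T\subset\R$ finite, $a\in\R^p_{\ge0}$ and $\eta>0$. There are an $E$-circuit $Q$ of size at most $8s$ and a monotone function $C$ such that
\[
|Q(t,u+ta)-C(t)-P(u)|\le\eta\qquad\text{for all }t\in T,\ u\in U.
\]
\end{lemma}

\begin{proof}
For each node $g$ of $P$ we create two nodes $Y_g$ and $C_g$ of $Q$. The node $C_g$ is computed from $t$ alone, so it is a monotone function of $t$. We arrange that the difference $D_g=Y_g-C_g$ is close to the value of $g$ on $u$. This difference appears only in the analysis.

For the $i$th input, take $Y_g=u_i+ta_i$ and $C_g=a_it$. For a constant $c$, take $Y_g=c$ and $C_g=0$. For a sum or a scaling, apply the operation to the $Y$-nodes and to the $C$-nodes separately. The differences then obey the same operation exactly.

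For $g=E^\pm(h)$, choose $\varepsilon>0$ and set
\[
Y_g=\varepsilon^{-1}E^\mp\bigl(C_h+\varepsilon E^\pm(Y_h)\bigr),\qquad C_g=\varepsilon^{-1}E^\mp(C_h).
\]
This takes seven gates. Put $\xi=\varepsilon e^{\pm(C_h+D_h)}>0$. Expanding the definitions gives
\[
D_g=\pm\,\varepsilon^{-1}e^{\mp C_h}\,(1-e^{-\xi})=E^\pm(D_h)\cdot\frac{1-e^{-\xi}}{\xi}.
\]
The last factor lies in $[1-\xi/2,1]$.

It remains to choose the parameters. By uniform continuity, there is $\tau>0$, depending only on $P$, $U$ and $\eta$, such that perturbing the result of each gate of $P$ by at most $\tau$ changes its output on $U$ by at most $\eta$. Choose the parameters $\varepsilon$ in forward order. When we reach $g$, the functions $C_h$ and $D_h$ are already fixed, and they are bounded on $T\times U$. A small enough $\varepsilon$ therefore gives $|D_g-E^\pm(D_h)|\le\tau$ on $T\times U$. The differences form a $\tau$-perturbed run of $P$. Take $Q=Y_g$ and $C=C_g$ for the output node $g$.
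\end{proof}

The new offset $C(t)$ can be huge and irregular. When $t$ takes only $n$ values, we can replace it by a linear offset at an additive cost of $n$ clipping gadgets. We do this for one base-$n$ digit of $|z|$ at a time. The clips cut the range into slices and add them up, as in \citet{BMV20} and \citet{WAPJ22}, except that we omit the gaps between the slices.

\begin{theorem}[Circuits for increment gates]\label{thm:incr}
Fix $k\ge1$ and $0<\eta<1/2$. For every increment gate of arity $k$, range $R\ge2$ and complexity $s$, there is an $E$-circuit $P$ of size $s\cdot2^{O(\sqrt{\log R})}$ such that
\[
\bigl|P(y)-|z|-\varphi(z)\bigr|\le\eta\quad\text{whenever }z\in[R]^k\text{ and }\|y-z\|_\infty\le\tfrac1{8k}.
\]
\end{theorem}

\begin{proof}
Let $L=\lceil\sqrt{\log(kR)}\,\rceil$, $n=2^L$ and $\eta_0=\eta/(L+1)$. Then $|z|<n^L$. Let $U\subset\R^{2k+1}$ be the union of the closed cubes of radius $1/4$ around the points $(0,z,-z)$, $z\in[R]^k$. These cubes are disjoint, and we put $\varphi(u)=\varphi(z)$ on the cube of $z$. Write $\one$ for the all-ones vector.

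For $j=0,\dots,L$ we construct an $E$-circuit $P_j$ with
\begin{equation}\label{eq:inv}
|P_j(u+r\one)-r-\varphi(u)|\le(j+1)\eta_0\qquad\text{for all }u\in U,\ r\in[n^j].
\end{equation}
Lemma~\ref{lem:rails} provides $P_0$, which ignores its first input.

Suppose that $P_j$ is given, $j<L$, and put $m=n^j$. Write $r\in[n^{j+1}]$ as $r=mt+r'$ with $t\in[n]$ and $r'\in[m]$. The input is
\[
w=u+r\one=(u+r'\one)+t\,(m\one).
\]
Its first coordinate $w_1$ is within $1/4$ of $r$. Hence
\begin{equation}\label{eq:digit}
t=\sum_{i=1}^{n-1}\step\bigl(w_1-im+\tfrac12\bigr),
\end{equation}
and all arguments in this sum have absolute value at least $1/4$.

Apply Lemma~\ref{lem:offset} to $P_j$, the compact set $\{u+r'\one:u\in U,\ r'\in[m]\}$, $T=[n]$, $a=m\one$ and accuracy $\eta_0/3$. With $\psi=r'+\varphi(u)\in[0,m]$, we get
\[
Q(t,w)=C(t)+\psi+\gamma,\qquad|\gamma|\le(j+1)\eta_0+\eta_0/3\le1 .
\]
After adding $(m+2)t$ to both $Q$ and $C$, we have $C(i+1)\ge C(i)+m+2$ for all $i$. Consider
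\begin{equation}\label{eq:slices}
\sum_{i=0}^{n-1}m\cdot\clip\left(\frac{Q(t,w)-C(i)}{m}\right),
\end{equation}
in which the numbers $C(i)$ are constants. Each term with $i<t$ equals $m$, and each term with $i>t$ equals $0$. The term with $i=t$ is within $|\gamma|$ of $\psi$. So \eqref{eq:slices} is within $|\gamma|$ of $mt+\psi=r+\varphi(u)$.

Replace each clip using Lemma~\ref{lem:clip} with accuracy $\eta_0/(3nm)$. This gives a fixed $E$-circuit in $(t,w)$, and adds an error of at most $\eta_0/3$. Only now replace the steps in \eqref{eq:digit}, using \eqref{eq:step} and Lemma~\ref{lem:subst}, at a further error of at most $\eta_0/3$. The resulting circuit $P_{j+1}$ satisfies \eqref{eq:inv}.

Since $nm\le2^{L^2}$, the sizes satisfy
\[
s_0=O(s+L^2),\qquad s_{j+1}\le8s_j+O(2^LL^6).
\]
Thus $s_L=s\cdot2^{O(L)}$. Finally, from $y$ compute the vector
\[
\Bigl(\ \sum_l y_l,\quad\bigl(y_i+\sum_l y_l\bigr)_{i\le k},\quad\bigl(\sum_{l\ne i}y_l\bigr)_{i\le k}\ \Bigr)
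\]
by additions. It is within $(k+1)/(8k)\le1/4$ of $(0,z,-z)+|z|\one$ in each coordinate. Feeding it to $P_L$ gives the theorem.
\end{proof}

\begin{example}\label{ex:half}
Let $k=1$ and let $\varphi(z)$ indicate that $z$ is even. Then $(z+\varphi(z)-1)/2=\floor{z/2}$. A staircase with about $R/2$ steps is therefore approximated on $[R]$ by an $E$-circuit of size $R^{o(1)}$.
\end{example}

\subsection{Removing the Offset}\label{sec:remove}

An increment gate returns its answer added to the sum of its inputs. We now remove this sum, one coordinate at a time, using monotonicity of the answer. An \emph{increment circuit} consists of increment gates, the constant $0$, sums $y+y'$, and maps $y\mapsto(y-1)/2$. All values on valid inputs are required to be non-negative integers in the ranges of the gates that read them.

\begin{lemma}\label{lem:remove}
Fix $k\ge1$ and $m\ge0$, and let $2\le N=2^\ell\le R$. Suppose that $h:\Nat^k\times[N]^m\to\{0,1\}$ has a program of size $s$, and that $h(z,\cdot)$ is monotone for every $z$. Then
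\[
(z,x)\longmapsto|z|+h(z,x),\qquad z\in[R]^k,\ x\in[N]^m,
\]
is computed by an increment circuit with $O(\ell^m)$ gates. Its increment gates have arity at most $k+m$, range $O(R)$ and complexity $s+O(\log R)$.
\end{lemma}

\begin{proof}
We use induction on $m$, for all $k$ at once. For $m=0$, one gate suffices. For $m\ge1$, write $x=(v,w)$ with $v\in[N]$, and let $\beta=h(z,v,w)$. We compute in turn
\[
G_j=|z|+\floor{v/2^j}+\beta,\qquad j=0,\dots,\ell .
\]
The last of these is the required output. The first is given by the induction hypothesis for $(k+1,m-1)$, with $(z,v)$ in the role of $z$.

Suppose that $G_j$ has been computed. Define
\[
h_j(z,g,w)=h(z,\tilde v,w),\qquad\tilde v=\min\bigl(N-1,\ \max(0,\ 2^j(g-|z|))\bigr).
\]
This function is monotone in $w$ and has a program of size $s+O(1)$. We claim that $h_j(z,G_j,w)=\beta$. For $g=G_j$ we have $g-|z|=\floor{v/2^j}+\beta$. If $\beta=1$, then $\tilde v\ge v$, so $h(z,\tilde v,w)=1$. If $\beta=0$, then $\tilde v\le v$, so $h(z,\tilde v,w)=0$.

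Apply the induction hypothesis to $h_j$ with range $(k+1)R$, and run the resulting circuit on $(z,G_j,w)$. Its output is
\[
|z|+G_j+\beta=2|z|+\floor{v/2^j}+2\beta .
\]
Halving and rounding down, as in Example~\ref{ex:half}, gives $G_{j+1}$. The parity test has complexity $O(\log R)$. In total we use $\ell+1$ circuits for $m-1$ and $O(\ell)$ further gates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grid}]
Let $N=2^\ell$ and $t_j=\floor{F(x)/2^j}$, so that $t_\ell=0$ and $t_0=F(x)$. The function
\[
b_j(t,x)=\step\bigl(F(x)-2^j(2t+1)\bigr)
\]
is monotone in $x$, and
\[
t_j=t_{j+1}+\bigl(t_{j+1}+b_j(t_{j+1},x)\bigr).
\]
Lemma~\ref{lem:remove}, with $k=1$, $m=d$ and $R=N$, computes the term in parentheses. Hence $F$ has an increment circuit with $O(\ell^{d+1})$ gates, of arity at most $d+1$, range $O(N)$ and complexity $s+O(\ell)$.

After each sum and each map $y\mapsto(y-1)/2$, insert the identity increment gate ($k=1$, $\varphi=0$). Replace all increment gates using Theorem~\ref{thm:incr} with $\eta=1/(16(d+1))$. Inductively, each replacement receives inputs with error at most $2\eta=1/(8(d+1))$ and returns an output with error at most $\eta$. We obtain an $E$-circuit that $\eta$-approximates $F$ and has size
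\[
O(\ell^{d+1})\,(s+O(\ell))\,2^{O(\sqrt\ell)}=s\cdot2^{O(\sqrt\ell)}.
\]
Lemma~\ref{lem:net} converts it into a monotone $\Sigma$-network.
\end{proof}

\subsection{Completing the Proof}\label{sec:finish}

Theorem~\ref{thm:grid} needs an exactly monotone function, whereas our approximator is only close to one. We repair it locally, in the spirit of monotonicity reconstruction \citep{SS10}.

\begin{lemma}[Repair]\label{lem:repair}
Let $N=2^\ell\ge2$. If $g:[N]^d\to\R$ has a program of size $s$ and $\delta$-approximates a monotone function $f$, then some monotone function with a program of size $O(s\ell^d)$ also $\delta$-approximates $f$.
\end{lemma}

\begin{proof}
First let $d=1$. A \emph{dyadic interval} is a set $\{i2^j,\dots,(i+1)2^j-1\}\subseteq[N]$. For a singleton $I$, let $T_Ig=g$. Otherwise, let $I_0$ and $I_1$ be the lower and upper halves of $I$, let $p=\min I_1$, and set
\[
T_Ig(x)=\begin{cases}\min\bigl(g(p),T_{I_0}g(x)\bigr),&x\in I_0,\\ \max\bigl(g(p),T_{I_1}g(x)\bigr),&x\in I_1.\end{cases}
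\]
By induction, $T=T_{[N]}$ has three properties: $Tg$ is monotone; $Tg=g$ if $g$ is monotone; and $g\le g'$ implies $Tg\le Tg'$. Computing $Tg(x)$ takes $\ell+1$ evaluations of $g$ and $O(\ell)$ other gates.

For general $d$, apply $T$ along each coordinate in turn. The third property shows that this preserves monotonicity in the coordinates already treated. The second and third show that it preserves $f-\delta\le g\le f+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\stmt{1}
Let $N\ge2$ be the least power of two for which $K=N-1$ satisfies $2/K+HK^{-\alpha}\le\delta/2$. Then $\log N=O(\log(1/\delta))$. Evaluate the given program at $z/K$, $z\in[N]^d$, and let $\hat g$ be its repair from Lemma~\ref{lem:repair}. The function
\[
F(z)=\floor{K\,\clip(\hat g(z))}
\]
is monotone and has a program of size $O(S\log^dN)$. Let $M_0$ be the network from Theorem~\ref{thm:grid}, and put $M(x)=M_0(Kx)/K$. At grid points, $|M-f|\le\delta+2/K$.

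For arbitrary $x$, round each coordinate up to the grid to obtain $x^+$. Since $M$ is monotone,
\[
M(x)\le M(x^+)\le f(x^+)+\delta+2/K\le f(x)+3\delta/2 .
\]
Rounding down gives the matching lower bound.

\stmt{2}
We turn the given network into a program. For $y\in\R$, let $\zeta=(1-e^{-|y|})/2\in[0,1/2)$. Then
\[
\sig(|y|)=\frac1{2(1-\zeta)},\qquad\frac12\prod_{i=0}^{p-1}\bigl(1+\zeta^{2^i}\bigr)=\bigl(1-\zeta^{2^p}\bigr)\sig(|y|).
\]
Also $\sig(-y)=1-\sig(y)$. Thus a program of size $O(p)$ approximates $\sig$, or $\tanh$, within $2\cdot2^{-2^p}$ on $\R$. Both activations are $1$-Lipschitz, so substituting this program for every unit changes the output by at most $(2SB)^{S+1}\cdot2\cdot2^{-2^p}$. This is at most $\delta/3$ for some $p=O(\log(S\log(SB/\delta)))$. Apply Statement (1) with error $4\delta/3$. The dependence of $p$ on $\delta$ is absorbed by the factor $\ovh$.
\end{proof}

\section{Limits of Monotone Simulation}\label{sec:limits}

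The function $\max(x_1,x_2)=x_2+\mathrm{ReLU}(x_1-x_2)$ is monotone and Lipschitz, and it needs one unit if negative weights are allowed. Its monotone complexity depends sharply on the model.

\begin{tcolorbox}
\begin{theorem}[Monotone complexity of the maximum]\label{thm:limits}
Consider monotone networks that $\delta$-approximate $\max(x_1,x_2)$ on $[0,1]^2$, as $\delta\to0$.
\begin{enumerate}
\item There are such sigmoid networks of size $\ovh$.
\item If each activation is affine on each part of a partition of $\R$ into at most $q$ intervals, then the size $S$ satisfies $qS+1\ge1/(4\delta)$.
\item A sigmoid network of size $S$ with weights at most $B$, where $B\ge2$, satisfies $S^3\log(SB/\delta)=\Omega(1/\delta)$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

\paragraph{Implications}
Statement (2) covers thresholds, hard-tanh, and ReLU together with its reflection. Replacing a monotone sigmoid network of size $s$ by such a network can therefore require size $s^{\Omega(\log s)}$. Statement (3) shows that sigmoid networks of size $\delta^{-o(1)}$ need $\log B\ge\delta^{-1+o(1)}$. The MS theorem is thus a statement about the number of parameters, and it cannot be strengthened to give weights of polynomial magnitude.

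The lower bounds adapt the chain argument of \citet{MR22}.

\begin{lemma}\label{lem:square}
Take a monotone network with two inputs and at most $S$ units. For each unit, fix a partition of $\R$ into at most $q$ intervals. There is a square $[a,a+\rho]^2\subseteq[0,1]^2$, with $\rho=1/(qS+1)$, on which the argument of each unit stays in a single interval.
\end{lemma}

\begin{proof}
Cut the diagonal into $qS+1$ equal segments. Along it, each argument is monotone and changes interval at most $q-1$ times. So for some segment, each argument lies in the same interval at both endpoints. These endpoints are the least and greatest points of a square. By monotonicity, each argument stays in its interval on the whole square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
\stmt{1}
Apply Theorem~\ref{thm:main} to a program of constant size.

\stmt{2}
On the square from Lemma~\ref{lem:square}, the network is affine. It therefore increases by the same amount along the bottom and top edges. The maximum increases by $\rho$ along the bottom edge and by $0$ along the top edge. Hence $\rho\le4\delta$.

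\stmt{3}
Let $\Lambda=(S+1)\ln(2SB)+\ln(1/\delta)$, and truncate the argument of each sigmoid to $[-\Lambda,\Lambda]$. Each activation changes by at most $e^{-\Lambda}$, so the output changes by at most $(2SB)^{S+1}e^{-\Lambda}=\delta$.

Partition $\R$ into the two outer half-lines and $O(S\Lambda)$ intervals of length at most $1/S$, and take the square from Lemma~\ref{lem:square}. We have $|(\ln\sig')'|\le1$. So on this square, each unit is either constant or has an activation whose slope varies by a factor of at most $e^{1/S}$. The derivative of the output in $x_1$ is a sum, over paths, of products of non-negative weights and at most $S$ such slopes. It therefore varies by a factor of at most $e$ on the square.

The truncated network increases by at least $\rho-4\delta$ along the bottom edge and by at most $4\delta$ along the top edge. Thus $\rho\le4(1+e)\delta$, which gives $S^2\Lambda=\Omega(1/\delta)$.
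\end{proof}

\section{Small Provably Robust Networks}\label{sec:robust}

We now allow arbitrary targets and weights of both signs, and ask that interval analysis of the network be precise.

\paragraph{Interval approximation}
Given a box $X$, interval bound propagation assigns an interval to each unit in turn. It evaluates affine expressions by interval arithmetic and maps $[l,u]$ through a monotone activation $\sigma$ to $[\sigma(l),\sigma(u)]$. The output interval $M^\#(X)$ contains $M(x)$ for all $x\in X$. Following \citet{BMV20} and \citet{WAPJ22}, we say that $M$ \emph{$\delta$-interval approximates} $f$ if, for every box $X\subseteq[0,1]^d$, the endpoints of $M^\#(X)$ are within $\delta$ of $\min_Xf$ and $\max_Xf$. Interval analysis then certifies every $\ell_\infty$-ball in the domain on which $f$ stays more than $\delta$ away from the decision threshold.

\begin{theorem}[Small interval approximators]\label{thm:ibp}
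Suppose that $\{\sigma,\sigma^*\}$ is tail-exponential, as it is for sigmoid, tanh, softplus and ELU. Every H\"older function $f:[0,1]^d\to[0,1]$ with exponent $\alpha$ is $\delta$-interval approximated by a $\{\sigma\}$-network of size $\delta^{-d/(2\alpha)}\cdot\ovh$.
\end{theorem}

\begin{proof}
Let $N=2^\ell\ge2$ be the least power of two for which $K=N-1$ satisfies $2/K+HK^{-\alpha}\le\delta$. Then $N=O(\delta^{-1/\alpha})$. Put $g(z)=\floor{Kf(z/K)}$ for $z\in[N]^d$.

\emph{One monotone function for both endpoints.}
For $A\subseteq\{1,\dots,d\}$ and dyadic intervals $I=(I_1,\dots,I_d)$, let
\[
v_A(I)=\max_{z_i\in I_i\ (i\in A)}\ \ \min_{z_i\in I_i\ (i\notin A)}\ g(z).
\]
Given $a,b\in[N]^d$, let $J_i$ be the integer interval with endpoints $a_i$ and $b_i$, and let $A=\{i:a_i\ge b_i\}$. With each $I_i$ ranging over dyadic intervals, define
\[
F(a,b)=\max_{I_i\subseteq J_i\ (i\in A)}\ \ \min_{I_i\subseteq J_i\ (i\notin A)}\ v_A(I).
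\]
If $a_i=b_i$, the formula gives the same value whether or not $i$ is placed in $A$. Hence $F(a,b)$ is the maximum of $g$ on $\prod_iJ_i$ when $a\ge b$, and the minimum when $a\le b$.

Raise $a_i$ by one, or lower $b_i$ by one. If $a_i\ge b_i$ beforehand, this enlarges the domain of a maximum. Otherwise it shrinks the domain of a minimum. In both cases $F$ does not decrease. So $F$ is monotone as a function of $(a,K\one-b)\in[N]^{2d}$.

\emph{A program for $F$.}
Enlarging $I_i$ cannot decrease $v_A(I)$ for $i\in A$, and cannot increase it for $i\notin A$. We may thus restrict $I_i$ to any family of dyadic subintervals of $J_i$ that includes the maximal ones. For each length, keep the first and last dyadic interval of that length in $J_i$, using $\{a_i\}$ if there is none. Any other interval of that length has its sibling in $J_i$ and is not maximal. Therefore $F$ is computed from $O(\ell^d)$ entries of the table of all $v_A(I)$. This table has $O(N^d)$ entries of $\ell$ bits. By Lemma~\ref{lem:table}, $F$ has a program of size $N^{d/2}\ell^{O(1)}$.

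\emph{The network.}
Theorem~\ref{thm:grid}, in dimension $2d$, gives a monotone $\{\sigma,\sigma^*\}$-network $M_0$ of the claimed size with $|M_0(a,K\one-b)-F(a,b)|\le1/4$. Put
\[
M(x)=K^{-1}M_0(Kx,\ K\one-Kx).
\]
Writing $\sigma^*(y)=-\sigma(-y)$ makes $M$ a $\{\sigma\}$-network. These sign changes do not affect the output interval, and merging two edges from the same input can only shrink it. Since $M_0$ has non-negative weights, the box $X$ with corners $l\le u$ satisfies
\[
M^\#(X)\subseteq K^{-1}\bigl[M_0(Kl,K\one-Ku),\ M_0(Ku,K\one-Kl)\bigr].
\]
Rounding $Kl$ down and $Ku$ up only widens the right-hand side. After rounding, the two values of $M_0$ are within $1/4$ of the minimum and maximum of $g$ on the rounded box. Hence $M^\#(X)\subseteq[\min_Xf-\delta,\max_Xf+\delta]$.

For one-point boxes, this says that $M$ $\delta$-approximates $f$. Since $M^\#(X)$ contains the values of $M$ at a minimizer and a maximizer of $f$ on $X$, both of its endpoints are within $\delta$ of the required values.
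\end{proof}

\section{Related Work}

\paragraph{Monotone networks}
\citet{DV10} proved universality with $d$ hidden layers. \citet{MR22} reduced this to three and proved the threshold bounds discussed in the introduction. Theirs is the closest earlier work. Corollary~\ref{cor:rates} shows that their linear lower bound for memorization does not carry over to approximate fitting by sigmoid networks. Our result says nothing against their separation in high dimension, since our overhead hides a factor $(\log(1/\delta))^{O(d)}$. \citet{RS23} and \citet{SSS25} extend universality to unbounded activations. \citet{S97} uses minimum and maximum gates, which our model does not have. \citet{BBHRY25} prove depth lower bounds for monotone networks with ReLU units only, which compute convex functions.

\paragraph{Monotone and sigmoidal circuits}
\citet{B82} showed that negations can be removed from circuits for slice functions. \citet{R97} computed all slice functions with small monotone real circuits, in which a gate may be any monotone function of two real arguments. Increment gates are close in spirit to these constructions, but we must handle all slices at once and with one fixed activation. Without sign constraints, sigmoid circuits are known to outperform threshold circuits on some Boolean functions \citep{MSS91,DS96}. \citet{LRWW26} give recent bounds for sigmoid circuits with unrestricted weights.

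\paragraph{Interval analysis}
Universality under interval analysis is due to \citet{BMV20} for ReLU and to \citet{WAPJ22} for a broad class of activations. For ReLU networks, \citet{MBV21} show that exact interval analysis is impossible in general, and \citet{BMMV24} show that no single-neuron relaxation analyzes the maximum of two numbers exactly. Theorem~\ref{thm:ibp} concerns approximate analysis and its cost for activations with an exponential tail.

\section{Conclusion}

In fixed dimension, the sign constraint costs sigmoid networks at most a subpolynomial factor in size relative to unconstrained ReLU networks, for every monotone H\"older target. The same construction yields small networks with precise interval bounds. The gain comes from the exponential tails, and it is unavailable with piecewise-linear activations or moderate weights. We do not know whether the overhead $\ovh$ can be made polylogarithmic, or whether activations with polynomial tails, such as softsign, admit a similar simulation.

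\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:clip}}\label{app:clip}

It suffices to reach error $18\eta$ for $\eta\le1/e$. Let $\lambda=2\ln(1/\eta)\ge2$ and
\[
G(y)=E^+\bigl(E^-(\lambda y-\lambda)\bigr)=\exp\bigl(-e^{\lambda(1-y)}\bigr).
\]
Then $0\le G\le1$. Moreover, $G(y)\le\eta$ for $y\le1/2$, and $G(y)\ge1/e$ for $y\ge1$.

\paragraph{An integral formula}
Let $\mu=\int_0^2G(1/r)\,dr\ge1/e$. For $x\in[0,1]$ we have $\int_0^{2x}G(x/s)\,ds=\mu x$. The integrand is at most $\eta$ for $s\ge2x$, so
\[
\left|\int_\eta^2G(x/s)\,ds-\mu x\right|\le2\eta .
\]

\paragraph{Quadrature with positive weights}
Let $\theta=1/(4\lambda)$, $s_0>0$ and $x\ge0$. We claim that $|G(x/s)|\le e$ on the complex disc $|s-s_0|\le\theta s_0$. On this disc $s_0/s=1+\zeta$ with $|\zeta|\le2\theta\le1/4$. Put $y=x/s_0$, so that $G(x/s)=\exp(-e^w)$ with $w=\lambda(1-y-y\zeta)$. If $y\le2$, then $|\mathrm{Im}\,w|\le1$, so $\mathrm{Re}\,e^w\ge0$. If $y>2$, then $\mathrm{Re}\,w\le0$, so $|e^w|\le1$. The claim follows in both cases.

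By Cauchy's estimates, on $[s_0,(1+\theta/2)s_0]$ the function $s\mapsto G(x/s)$ is within $2e\cdot4^{-k}$ of a polynomial of degree less than $2k$. The $k$-point Gauss--Legendre rule has positive weights and integrates such polynomials exactly. Partition $[\eta,2]$ into $O(\log^2(1/\eta))$ intervals of this form, the last possibly shorter, and use the rule on each. The total error is at most $8e\cdot4^{-k}$, which is at most $\eta$ for some $k=O(\log(1/\eta))$.

The nodes $s_i$ and weights $w_i>0$ do not depend on $x$. Thus
\[
V(x)=\mu^{-1}\sum_iw_i\,G(x/s_i)
\]
is a non-negative $E$-circuit of size $O(\log^3(1/\eta))$, and $|V(x)-x|\le3e\eta\le9\eta$ on $[0,1]$.

\paragraph{Clipping on both sides}
Since $V$ is monotone and non-negative, $|V(x)-\max(x,0)|\le9\eta$ for all $x\le1$, and $V(x)\ge1-9\eta$ for $x\ge1$. Define
\[
\kappa(x)=1-V(1-V(x))=1+V^*(V(x)-1).
\]
The reflection $V^*$ is an $E$-circuit, obtained by exchanging $E^+$ with $E^-$ and negating all constant gates. Since $1-V(x)\le1$, the value $\kappa(x)$ is within $9\eta$ of $\min(V(x),1)$. This in turn is within $9\eta$ of $\clip(x)$ for every real $x$. \qed

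\subsection{Proof of Corollary~\ref{cor:rates}}\label{app:cor}

\stmt{1}
We use the following result of \citet{YZ20}, due to \citet{Y18} for $r\le1$. For each $r>0$ and $d$, every function in the unit ball of the H\"older space of smoothness $r$ on $[0,1]^d$ is $\delta$-approximated by a ReLU network with $O(\delta^{-d/(2r)})$ weights. Functions in this ball are uniformly bounded and are H\"older with exponent $\min(r,1)$. Rescale the values to $[0,1]$ and apply Theorem~\ref{thm:main}.

\stmt{2}
Enlarge $N$ to a power of two $2^\ell\ge\max(n,2)$. Let $F(x)=\max\{y_i:x_i\le x\}$, with $F(x)=0$ if the set is empty. This function is monotone and fits the data.

A \emph{dyadic box} is a product of dyadic intervals. At most $n(\ell+1)^d$ dyadic boxes contain a data point. Store their $O(\ell)$-bit names in a sorted table, each with the largest label that the box contains. The set $\{z\in[N]^d:z\le x\}$ is a union of at most $(\ell+1)^d$ dyadic boxes, which can be read off the binary digits of the coordinates of $x+\one$. Binary search finds each box in the table, or shows that it is absent, with $O(\ell)$ look-ups. By Lemma~\ref{lem:table}, $F$ has a program of size $\sqrt n\,\ell^{O(1)}$. Apply Theorem~\ref{thm:grid}, noting that $\ell=O(\log n)$. \qed

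\begin{thebibliography}{99}\small

\bibitem[Archer and Wang(1993)]{AW93}
N.~P. Archer and S.~Wang. Application of the back propagation neural network algorithm with monotonicity constraints for two-group classification problems. \emph{Decision Sciences}, 24(1), 1993.

\bibitem[Baader et~al.(2020)]{BMV20}
M.~Baader, M.~Mirman, and M.~Vechev. Universal approximation with certified networks. \emph{ICLR}, 2020.

\bibitem[Baader et~al.(2024)]{BMMV24}
M.~Baader, M.~N. M\"uller, Y.~Mao, and M.~Vechev. Expressivity of ReLU-networks under convex relaxations. \emph{ICLR}, 2024.

\bibitem[Bakaev et~al.(2025)]{BBHRY25}
E.~Bakaev, F.~Brunck, C.~Hertrich, D.~Reichman, and A.~Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169, 2025.

\bibitem[Bartlett et~al.(1998)]{BMM98}
P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10(8), 1998.

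\bibitem[Berkowitz(1982)]{B82}
S.~J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

\bibitem[Daniels and Velikova(2010)]{DV10}
H.~Daniels and M.~Velikova. Monotone and partially monotone neural networks. \emph{IEEE Transactions on Neural Networks}, 21(6), 2010.

\bibitem[DasGupta and Schnitger(1996)]{DS96}
B.~DasGupta and G.~Schnitger. Analog versus discrete neural networks. \emph{Neural Computation}, 8(4), 1996.

\bibitem[Gowal et~al.(2018)]{G18}
S.~Gowal et~al. On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715, 2018.

\bibitem[Li et~al.(2026)]{LRWW26}
J.~Li, D.~Reichman, R.~Williams, and T.~Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

\bibitem[Maass et~al.(1991)]{MSS91}
W.~Maass, G.~Schnitger, and E.~D. Sontag. On the computational power of sigmoid versus Boolean threshold circuits. \emph{FOCS}, 1991.

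\bibitem[Mikulincer and Reichman(2022)]{MR22}
D.~Mikulincer and D.~Reichman. Size and depth of monotone neural networks: interpolation and approximation. \emph{NeurIPS}, 2022. Extended version: arXiv:2207.05275.

\bibitem[Mirman et~al.(2021)]{MBV21}
M.~Mirman, M.~Baader, and M.~Vechev. The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235, 2021.

\bibitem[Newman(1964)]{N64}
D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Mathematical Journal}, 11(1), 1964.

\bibitem[Rosenbloom(1997)]{R97}
A.~Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. \emph{Information Processing Letters}, 61(3), 1997.

\bibitem[Runje and Shankaranarayana(2023)]{RS23}
D.~Runje and S.~M. Shankaranarayana. Constrained monotonic neural networks. \emph{ICML}, 2023.

\bibitem[Saks and Seshadhri(2010)]{SS10}
M.~Saks and C.~Seshadhri. Local monotonicity reconstruction. \emph{SIAM Journal on Computing}, 39(7), 2010.

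\bibitem[Sartor et~al.(2025)]{SSS25}
D.~Sartor, A.~Sinigaglia, and G.~A. Susto. Advancing constrained monotonic neural networks: achieving universal approximation beyond bounded activations. \emph{ICML}, 2025.

\bibitem[Sill(1997)]{S97}
J.~Sill. Monotonic networks. \emph{NIPS}, 1997.

\bibitem[Vardi et~al.(2022)]{VYS22}
G.~Vardi, G.~Yehudai, and O.~Shamir. On the optimal memorization power of ReLU neural networks. \emph{ICLR}, 2022.

\bibitem[Wang et~al.(2022)]{WAPJ22}
Z.~Wang, A.~Albarghouthi, G.~Prakriya, and S.~Jha. Interval universal approximation for neural networks. \emph{Proceedings of the ACM on Programming Languages}, 6(POPL), 2022.

\bibitem[Yarotsky(2018)]{Y18}
D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.

\bibitem[Yarotsky and Zhevnerchuk(2020)]{YZ20}
D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. \emph{NeurIPS}, 2020.

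\end{thebibliography}
\end{document}
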